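\documentclass[letterpaper, 10pt, journal, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\der}{\tfrac{d}{dt}}
\newcommand{\derb}{\left(\tfrac{d}{dt}\right)}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{On the fragility of data-based simulation\\ with the continuous-time Willems' lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The input-output version of Willems' lemma due to Lopez, M\"uller and Rapisarda simulates a continuous-time system by integrating a differential equation that contains a right inverse of a time-varying data matrix. We ask whether small errors in the data keep the simulated output close to the true one for all time. We consider stable controllable systems and bounded smooth data whose matrix has uniformly full row rank. With the pseudoinverse, the answer is positive if and only if the matrix is square. If it has even one redundant column, a suitable, arbitrarily small error and a bounded input produce an unbounded simulated output. Every other right inverse that is a continuous function of the current nonsquare matrix fails in the same way for some periodic experiment. For a class of single-input single-output multisine experiments, we compute the simulated transfer function and show that the failure of uniform convergence is typical. Finally, we show that a damping term restores an error bound that is linear in the data error and uniform in time.
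\end{abstract}

\section{Introduction}
The lemma of Willems et al.\ \cite{WRM} expresses the trajectories of a discrete-time linear system as combinations of shifts of one measured trajectory. One of its first applications was to compute the response to a given input without a model \cite{MR}. A continuous-time counterpart that uses state measurements was obtained in \cite{LM}, and an input-output version in \cite{LMR}. Other continuous-time versions are based on orthogonal polynomials \cite{RWC}, Gramians \cite{SFRW} or integral operators \cite{EZW}. Image representations are computed from the Gramian version in \cite{OSWF,RSW}.

A particular feature of \cite{LM,LMR} is that the shifts of the data are combined with a time-varying coefficient vector $\alpha$. In \cite[Section IV]{LMR}, a simulation is carried out by integrating an explicit differential equation for $\alpha$, which involves a right inverse of the data matrix. The simulator is therefore a dynamical system with one state for each column of data. If there are more columns than rows, some of these states have no counterpart in the plant. With exact data they do not affect the output.

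In this paper we ask what these states do when the data are slightly inexact. To the best of our knowledge, this question has not been studied. For stable controllable systems, and bounded smooth data whose matrix has uniformly full row rank, we obtain the following results.
\begin{itemize}
\item With the pseudoinverse, the simulation is accurate uniformly in time if and only if the data matrix is square. Otherwise, for every such system and experiment, there are arbitrarily small errors for which a bounded input gives an unbounded simulated output (Theorem~\ref{th:pinv}).
\item No continuous rule for choosing a right inverse of the current nonsquare matrix avoids this failure for all periodic experiments (Theorem~\ref{th:rule}).
\item Consider a single-input single-output system of order $L$, a data matrix with $N>4L+1$ columns, and a multisine that excites the $N$ associated Fourier frequencies. For almost every direction of output error on these frequencies, the frequency response simulated with the pseudoinverse stays at a positive distance from the true one as the error tends to zero (Theorem~\ref{th:sine}).
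\item A damping term gives an error bound that is uniform in time. For periodic data with linearly independent shifts, so does a right inverse that uses the derivative of the data matrix (Theorem~\ref{th:fix}).
\end{itemize}
Section \ref{sec:prob} makes the question precise. Section \ref{sec:main} contains the first three results and a comparison with earlier work. The two remedies are given in Section \ref{sec:fix}, and Section \ref{sec:concl} concludes the paper.

\subsection*{Notation}
The symbol $\col$ stacks its arguments, $X^*$ is the conjugate transpose of $X$, and $|\cdot|$ is the Euclidean or the induced norm. If $X$ has full row rank, then $X^+:=X^*(XX^*)^{-1}$. Smooth means infinitely differentiable, and $C_c^\infty$ denotes smooth functions of compact support. We put $\sigma_\tau w:=w(\cdot+\tau)$. For fixed $T>0$ and $N=M+1$,
\[
\mH(w):=\begin{bmatrix} w&\sigma_Tw&\ldots&\sigma_{MT}w\end{bmatrix},
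\]
with columns numbered $0,\ldots,M$. With $L$ as in \eqref{eq:sys} below,
\[
|w|_t:=\sup_{0\le\tau\le t}|w(\tau)|,\qquad \|w\|:=\max_{0\le i\le L+1}\,\sup_{t\ge0}|w^{(i)}(t)| .
\]

\section{Problem statement}\label{sec:prob}
Let $\B$ be the set of smooth solutions $w=\col(u,y)$ of
\begin{equation}\label{eq:sys}
A\derb y=B\derb u ,
\end{equation}
with $m\ge1$ inputs and $p\ge1$ outputs. The polynomial matrix $A(s)$ has leading term $s^LI_p$, $L\geq1$, and $\deg B\le L$. Thus the lag is $L$ and the order is $pL$, which is the case in which the data matrix below can have full row rank. \emph{Throughout the paper, $\B$ is controllable and $\det A$ is Hurwitz.}

Put $r:=m(L+1)+pL$ and define the $\R^r$-valued jet
\[
J(w):=\col\big(u,\ldots,u^{(L)},y,\ldots,y^{(L-1)}\big).
\]
Every smooth $w$, whether or not it belongs to $\B$, satisfies
\begin{equation}\label{eq:jet}
\der J(w)=\mA J(w)+Fu^{(L+1)}+E\rho ,
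\end{equation}
where $\rho:=A\derb y-B\derb u$. Here $F$ and $E$ are the block columns of $I_r$ in the positions of $u^{(L)}$ and $y^{(L-1)}$. The constant matrix $\mA$ is block lower triangular. Its diagonal blocks are a chain of integrators for $u$ and the Hurwitz block companion matrix of $A$ for $y$. The map $J$ identifies $\B$ with the smooth trajectories of the pair $(\mA,F)$, which is therefore controllable.

Given data $\col(u,y)$, define
\[
H:=\mH(J(u,y)),\qquad h:=\mH(u^{(L+1)}).
\]
A \emph{test input} is a smooth $\bar u$ that vanishes for $t\le0$ and satisfies $\|\bar u\|\le1$. We denote by $y^\star$ the response of \eqref{eq:sys} to $\bar u$ from rest. It is bounded by stability. For exact and sufficiently informative data, \cite[Proposition 4]{LMR} shows that $y^\star$ equals $\bar y:=\mH(y)\alpha$, where
\begin{equation}\label{eq:impl}
H\dot\alpha=F\big(\bar u^{(L+1)}-h\alpha\big),\qquad\alpha(0)=0 .
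\end{equation}
When $H$ has full row rank, it is proposed there to integrate
\begin{equation}\label{eq:expl}
\dot\alpha=R(H)F\big(\bar u^{(L+1)}-h\alpha\big),\qquad\alpha(0)=0 ,
\end{equation}
where $R(H)$ is a right inverse of $H$. Let $\mM$ be the set of real $r\times N$ matrices of rank $r$. We call a continuous map $R:\mM\to\R^{N\times r}$ with $HR(H)=I_r$ a \emph{rule}. The standard rule is the pseudoinverse $R(H)=H^+$.

\begin{definition}
A trajectory $w\in\B$ is \emph{uniformly informative} if $w$ and each of its derivatives are bounded on $[0,\infty)$, and $H(t)H(t)^\top\succeq cI$ for some $c>0$ and all $t\ge0$.
\end{definition}

Suppose that such a $w$ is recorded as $w+\delta$, with $\delta$ smooth. From now on, $H$, $h$, $\rho$ and $\bar y$ are formed from the recorded data. We always take $\|\delta\|$ so small that the matrices $H(t)$, $t\ge0$, remain in a fixed compact subset of $\mM$.

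\begin{definition}
A simulator is \emph{robust} at $w$ if there is a $C$ such that $\sup_{t\ge0}|\bar y(t)-y^\star(t)|\le C\|\delta\|$ for all test inputs and all sufficiently small $\|\delta\|$. It is \emph{fragile} at $w$ if, for every $\eps>0$, there are an error with $\|\delta\|\le\eps$ and a test input for which $\bar y$ is unbounded.
\end{definition}

\begin{problem}
Determine when the simulator \eqref{eq:expl} is robust, and find a way of solving \eqref{eq:impl} that is robust at every uniformly informative trajectory.
\end{problem}

Our error model assumes that the derivatives of the recorded signal are known exactly and are close to the true ones. The failures found below are thus not caused by numerical differentiation.

\section{Main results}\label{sec:main}

\subsection{The coefficient vector and the simulation error}
We first show that the simulation error is governed by the size of $\alpha$. The letter $C$ denotes constants that do not depend on time, on the test input or on $\delta$.

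\begin{proposition}\label{prop:error}
Let $w$ be uniformly informative, let $\alpha$ solve \eqref{eq:impl} for the data $w+\delta$ and a test input, and put $z:=H\alpha$. Then $z=J(\bar u,\bar y)$ and
\begin{gather}
\dot z=\mA z+F\bar u^{(L+1)}+E\mH(\rho)\alpha,\label{eq:z}\\
A\derb\bar y-B\derb\bar u=\mH(\rho)\alpha .\label{eq:res}
\end{gather}
Moreover, there is a constant $C_0$ with the following property. If $t,\Theta>0$ satisfy $C_0\Theta\|\delta\|\le1$ and
\begin{equation}\label{eq:gain}
|\alpha|_t\le\Theta\,(1+|z|_t),
\end{equation}
then $|\bar y-y^\star|_t\le C_0\Theta\|\delta\|$.
\end{proposition}
\begin{proof}
By \eqref{eq:jet}, $\dot H=\mA H+Fh+E\mH(\rho)$. Inserting this and \eqref{eq:impl} in $\dot z=\dot H\alpha+H\dot\alpha$ gives \eqref{eq:z}. This step does not use the initial condition. Since $z(0)=0$, the structure of $\mA$ implies $z=J(\bar u,\bar y)$. Comparing \eqref{eq:z} with \eqref{eq:jet} for $\col(\bar u,\bar y)$ gives \eqref{eq:res}.

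The input part of $z-J(\bar u,y^\star)$ is zero. Its output part solves a stable equation driven by $\mH(\rho)\alpha$, and $|\mH(\rho)|\le C\|\delta\|$. Also, $J(\bar u,y^\star)$ is bounded uniformly over the test inputs. Hence $e:=|z-J(\bar u,y^\star)|_t$ satisfies
\[
e\le C\|\delta\|\,|\alpha|_t\le C'\Theta\|\delta\|(1+e).
\]
The claim follows with $C_0=2C'$.
\end{proof}

Let $\Pi:=I-H^+H$ and $\kappa:=\Pi\alpha$, so that $\alpha=H^+z+\kappa$. Differentiating this equality and using $H\kappa=0$, we obtain
\begin{equation}\label{eq:energy}
\tfrac12\der|\kappa|^2=\kappa^\top\dot\alpha-(\dot H\kappa)^\top(HH^\top)^{-1}z .
\end{equation}
The component $\kappa$ is invisible when the data are exact, but it is driven by $z$ and may accumulate.

\begin{definition}
A uniformly informative $w$ \emph{drifts} under the rule $R$ if, for all $t_0,\varrho>0$, there is a test input supported in some interval $[t_0,\tau]$ for which the solution of \eqref{eq:expl} with exact data satisfies $|\alpha(\tau)|\ge\varrho$.
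\end{definition}

\begin{proposition}\label{prop:drift}
If $w$ drifts, then \eqref{eq:expl} is fragile at $w$, and errors in the output data suffice.
\end{proposition}
\begin{proof}
Fix a small $\eps>0$. For $\|\delta\|\le\eps$, on any interval where $\bar u=0$, equations \eqref{eq:expl} and \eqref{eq:res} imply
\begin{equation}\label{eq:free}
|\dot\alpha|\le C|\alpha|,\qquad|\bar y^{(L+1)}|\le C|\alpha| .
\end{equation}
Choose an $\R^p$-valued $v\in C_c^\infty(-T/2,T/2)$ with $(A\derb v)(0)\ne0$ and $|v^{(i)}|\le1$ for $i\le L+1$. The positive constants $c_1,c_2,c_3$ below do not depend on $\tau$.

We first show that one small bump in the data reveals a large $\alpha$. Suppose that the input and the error vanish on $[\tau,\infty)$. Let $\alpha^0$ be the corresponding solution, and put $\varrho:=|\alpha^0(\tau)|$ and $\tau':=\tau+NT$. By \eqref{eq:free}, some component satisfies $|\alpha^0_j(\tau')|\ge c_1\varrho$. Add $\eta\,v(\cdot-\tau'-jT)$ to the output data and let $\alpha$ be the new solution. The data matrices are unchanged on $[0,\tau]$, and hence so is the solution. By Gronwall's inequality and the uniform continuity of $R$ on compact sets, we can fix $\eta\in(0,\eps]$, independently of $\tau$, $j$ and $\alpha^0(\tau)$, so that $|\alpha_j(\tau')|\ge c_1\varrho/2$.

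At time $\tau'$ only column $j$ of $\mH(\rho)$ is nonzero. Thus \eqref{eq:res} gives $|(A\derb\bar y)(\tau')|\ge c_2\varrho$. On $I:=[\tau',\tau'+1]$ we use the standard interpolation inequality
\[
\max_{i\le L}\sup_I|\bar y^{(i)}|\le\theta\sup_I|\bar y^{(L+1)}|+C_\theta\sup_I|\bar y| ,
\]
valid for every $\theta>0$. By \eqref{eq:free}, $\sup_I|\bar y^{(L+1)}|\le C\varrho$. Taking $\theta$ small yields $\sup_I|\bar y|\ge c_3\varrho$.

We now build the input and the error in stages. At stage $k$, take $t_0$ beyond all supports and intervals $I$ used so far. The data matrices are exact on $[t_0,\infty)$. Since $w$ drifts, there is a test input supported in some $[t_0,\tau]$ whose contribution to $\alpha(\tau)$ has norm at least $k$. Add it with a sign for which $|\alpha(\tau)|\ge k$, and then add a bump as above. Later stages do not change $\bar y$ on the resulting interval $I$, where it reaches the size $c_3k$. The supports of different stages are disjoint, so the final input is a test input and the final error has norm at most $\eps$.
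\end{proof}

To produce drift we use trajectories that return to rest while $\alpha$ does not. For exact data with $H(t)\in\mM$ on $I=[t_1,t_2]$, $t_1<t_2$, let $\mS(I)\subseteq\R^N$ be the span of the columns of the matrices $R(H(t))F$, $t\in I$.

\begin{proposition}\label{prop:loop}
We have $\dim\mS(I)\ge r$. For every $d\in\mS(I)\cap\ker H(t_2)$ there is a trajectory of $\B$ supported in $I$ whose input steers \eqref{eq:expl} from $\alpha(t_1)=0$ to $\alpha(t_2)=d$.
\end{proposition}
\begin{proof}
Regard $\bar u^{(L+1)}\in L^2(I)$ as the control in \eqref{eq:expl}. The feedback term $-h\alpha$ does not affect the reachable set. This set is therefore that of $\dot\alpha=R(H)F\mu$, namely $\mS(I)$. By density and finite dimension, controls in $C_c^\infty(t_1,t_2)$ reach the same set. By \eqref{eq:z} with $\rho=0$ and the controllability of $(\mA,F)$, we have $H(t_2)\mS(I)=\R^r$. Finally, if $H(t_2)d=0$, then $z(t_2)=0$. In this case $z$ vanishes near both ends of $I$, and it is the jet of the required trajectory.
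\end{proof}

\subsection{Simulation with the pseudoinverse}
For the standard rule, robustness depends only on the shape of the data matrix.

\begin{theorem}\label{th:pinv}
Let $w$ be uniformly informative and $R(H)=H^+$.
\begin{enumerate}
\item If $N=r$, then \eqref{eq:expl} is robust at $w$.
\item If $N>r$, then \eqref{eq:expl} is fragile at $w$.
\end{enumerate}
In both cases there is a $C$ such that $|\bar y-y^\star|_t\le C(1+t)\|\delta\|$ for all test inputs, whenever the right-hand side is at most $1$.
\end{theorem}
\begin{proof}
If $N=r$, then $\alpha=H^{-1}z$, and 1) follows from Proposition~\ref{prop:error}. For any $N$ we have $\kappa^\top\dot\alpha=0$, so \eqref{eq:energy} gives $|\kappa|_t\le Ct|z|_t$. Thus \eqref{eq:gain} holds with $\Theta=C(1+t)$, which proves the last claim.

To prove 2), it suffices by Proposition~\ref{prop:drift} to find drifting trajectories $w'\in\B$ with $\|w'-w\|$ arbitrarily small. By the Arzel\`a--Ascoli theorem, there are times $t_k\ge0$ with $t_{k+1}\ge t_k+NT$ such that $\sigma_{t_k}w$ converges on $[0,NT]$, with all derivatives, to a solution $w_\infty$ of \eqref{eq:sys}. The data matrix $H_\infty$ of $w_\infty$ has full row rank on $[0,T]$.

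We claim that there is an arbitrarily small $\delta_0\in\B$, supported in $(0,NT)$, such that $\dim\mS([0,T])>r$ for the data $w_\infty+\delta_0$. Let $\mS_0$ be the space $\mS([0,T/4])$ of $w_\infty$. If $\dim\mS_0>r$, take $\delta_0=0$. Otherwise $\dim\mS_0=r<N$. Let $x\ne0$ be a column of $H_\infty(T/2)^+F$, and choose an orthogonal matrix $O$, arbitrarily close to $I_N$, with $O^\top x\notin\mS_0$. By controllability there are $\varphi_1,\ldots,\varphi_r\in\B$, supported in $(-T/8,T/8)$, whose jets at $0$ form the standard basis of $\R^r$. With $X:=H_\infty(T/2)(O-I_N)$, put
\[
\delta_0:=\sum_{i=1}^r\sum_{j=0}^M X_{ij}\,\varphi_i(\cdot-T/2-jT).
\]
Adding $\delta_0$ leaves the data matrix unchanged on $[0,T/4]$ and multiplies its value at $T/2$ by $O$ from the right. Since $(HO)^+=O^\top H^+$, the new space $\mS([0,T])$ contains $\mS_0$ and $O^\top x$. This proves the claim.

For the data $w_\infty+\delta_0$, the space $\mS([0,T])$ now meets $\ker H(T)$ nontrivially. Proposition~\ref{prop:loop} and a rescaling give a test input $\bar u_0$ such that $\bar u_0$ and its true response are supported in $[0,T]$, and $d:=\alpha(T)\ne0$. Define
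\[
w':=w+\sum_k\sigma_{-t_k}\delta_0\in\B .
\]
Then $\|w'-w\|=\|\delta_0\|$, and $w'$ is uniformly informative if $\delta_0$ is small. With the data $w'$, the input $\sigma_{-t_k}\bar u_0$ steers $\alpha(t_k)=0$ to a vector $d_k\in\ker H(t_k+T)$. By continuous dependence, $d_k\to d$.

By \eqref{eq:z} and \eqref{eq:energy}, an unforced solution that starts in $\ker H$ stays in $\ker H$ and has constant norm. Apply the inputs $\pm\sigma_{-t_k}\bar u_0$ in succession, starting from any index. By linearity,
\[
\alpha(t_k+T)=\alpha^0_k\pm d_k\in\ker H(t_k+T),\qquad|\alpha_k^0|=|\alpha(t_k)| ,
\]
where $\alpha_k^0$ is the unforced contribution. For one of the two signs, $|\alpha(t_k+T)|^2\ge|\alpha(t_k)|^2+|d_k|^2$. The norm is constant until $t_{k+1}$. Hence $w'$ drifts.
\end{proof}

\subsection{Simulation with other right inverses}
The preceding proof uses the fact that the pseudoinverse preserves the norm on $\ker H$. One may hope that another rule makes this motion contractive, or never excites it. For a particular experiment this can happen: if $r$ fixed columns of $H$ are uniformly invertible, the others can be ignored. We now show that no rule works for all experiments.

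We use the following theorem of Abdelgalil and Georgiou \cite{AG}. \emph{If $(\mA,F)$ is controllable, $\Delta>0$ and $\det W_1>0$, then there is an integrable gain $\Gamma$ such that the solution of $\dot W=(\mA+F\Gamma(t))W$, $W(0)=I$, satisfies $W(\Delta)=W_1$.}

\begin{theorem}\label{th:rule}
Let $N>r$ and $T>0$, and let $R$ be any rule. There is a uniformly informative $w\in\B$ of period $NT$, with linearly independent shifts $w,\sigma_Tw,\ldots,\sigma_{MT}w$, at which \eqref{eq:expl} is fragile. Errors in the output data suffice.
\end{theorem}
\begin{proof}
We construct periodic data for which the motion on $\ker H$ does not contract volume and can be excited.

\emph{Step 1: a volume formula.} Let $\Sigma$ be the permutation matrix for which $X\Sigma$ has the columns $X_1,\ldots,X_M,X_0$. Define
\[
K(H):=\sum_{j=0}^M\Sigma^j\big(R(H\Sigma^j)-(H\Sigma^j)^+\big).
\]
Then $HK(H)=0$ and $K(H\Sigma)=\Sigma^{-1}K(H)$. The \emph{cost} of an absolutely continuous path in $\mM$ is $\int\tr(\dot HK(H))\,dt$. It changes sign when the path is reversed, and it is unchanged when the path is multiplied by $\Sigma$ from the right.

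A \emph{motion} is a path in $\mM$ that solves $\dot H=\mA H+Fh$ for some integrable $h$. Its cost equals $\int\tr(FhK(H))\,dt$. Consider a motion on $[0,T]$ with
\begin{equation}\label{eq:twist}
h\in C_c^\infty(0,T),\qquad H(T)=H(0)\Sigma ,
\end{equation}
and extend it by $H(t+T)=H(t)\Sigma$. The extension is smooth. Its first column is $J(w)$ for some $w\in\B$, and its column $j$ is $\sigma_{jT}J(w)$. It is therefore the data matrix of a uniformly informative trajectory of period $NT$.

Let $\Phi$ be the transition matrix of $\dot\alpha=-R(H)Fh\alpha$ over $[0,NT]$. By \eqref{eq:z}, $H(0)\Phi=e^{NT\mA}H(0)$. Hence $\Phi$ restricts to a map $\Phi_0$ of $\ker H(0)$, and $\det\Phi=e^{NT\tr\mA}\det\Phi_0$. Liouville's formula and $Fh=\dot H-\mA H$ give
\[
\log\det\Phi_0=-\int_0^{NT}\tr\big(\dot HR(H)\big)\,dt .
\]
The function $\tr(\dot HH^+)=\frac12\der\log\det(HH^\top)$ has integral zero over a period. Subtracting it and splitting $[0,NT]$ into $N$ intervals, we find
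\begin{equation}\label{eq:volume}
\log\det\Phi_0=-\int_0^T\tr\big(\dot HK(H)\big)\,dt .
\end{equation}

\emph{Step 2: reversible paths.} The reverse of a motion is in general not a motion, so we introduce two kinds of auxiliary paths in $\mM$:
\begin{itemize}
\item[(a)] paths $W(\theta)H$, with $W$ piecewise smooth, invertible and starting at $I_r$;
\item[(b)] segments $H+\theta FX$, $0\le\theta\le1$.
\end{itemize}
Paths of kind (a) have cost zero, because $HK(H)=0$ on $\mM$. A \emph{chain} is a finite concatenation of paths of these kinds. Reversing a chain, or multiplying it by $\Sigma$, gives a chain.

For each $i$, fix $W_i$ with $\det W_i>0$ that maps the $i$-th unit vector to the first column of $F$. To add a small $x^\top$ to row $i$ of $H$, multiply by $W_i$, follow a segment (b), and multiply by $W_i^{-1}$. Treating the rows in turn, we join nearby matrices $H,H'$ by a chain of cost $O(|H-H'|)$, locally uniformly. Since $N>r$, the set $\mM$ is connected. Any two of its points are thus joined by a chain.

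Each path (a) or (b) can be replaced by a motion of any prescribed duration $\Delta$, with the same end points, with $h\in C_c^\infty(0,\Delta)$, and with an arbitrarily small change of cost. For (a), the theorem of \cite{AG} gives a motion with these end points and $h=\Gamma H$, which has cost zero. For (b), let $h_1$ generate such a motion from $H+FX$ to itself. Starting from $H$, apply $h_1$ plus a pulse of height $X/\tau$ on $[0,\tau]$. As $\tau\to0$, this motion follows first the segment and then the motion generated by $h_1$, with an error that tends to zero uniformly. Its cost tends to that of the segment and its end point tends to $H+FX$.

These motions stay in a compact subset of $\mM$ and their controls are bounded in $L^1$. Hence a change of $h$ that is small in $L^1$ changes the path and the cost by a uniformly small amount. By density and the controllability of $(\mA,F)$, such a change makes $h$ an element of $C_c^\infty(0,\Delta)$ and corrects the end point.

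\emph{Step 3: a motion of nonpositive cost.} The columns of the matrices $R(H)F$, $H\in\mM$, span $\R^N$. Indeed, any $x\neq0$ can be placed as a row of the block $u^{(L)}$ of some $H\in\mM$, and then $x^\top R(H)F\ne0$. Choose $H_1,\ldots,H_q\in\mM$ without a common nonzero null vector, such that the columns of the $R(H_i)F$ span $\R^N$. Take a chain from $H_1$ to $H_1\Sigma$ that has all the $H_i$ among its junctions. We distinguish two cases.

Suppose that some closed chain has nonzero cost. After connecting it to $H_1$ and reversing it if necessary, we may assume that it starts at $H_1$ and has negative cost. Prefix enough copies of it to our chain to make the total cost negative. Step 2 then gives a motion through all the $H_i$ that satisfies \eqref{eq:twist} and has negative cost.

Suppose instead that all closed chains have cost zero. Then the cost of a chain from $H$ to $H'$ is $\phi(H')-\phi(H)$ for some function $\phi$ on $\mM$. By Step 2, $\phi$ is locally Lipschitz and $\phi(WH)=\phi(H)$ whenever $\det W>0$. Along a smooth motion,
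\[
H(t+\theta)=e^{\theta\mA}\big(H(t)+\theta Fh(t)\big)+O(\theta^2),
\]
and therefore $\der\phi(H)=\tr(FhK(H))$. The motion obtained from our chain by Step 2 thus has cost exactly $\phi(H_1\Sigma)-\phi(H_1)$. By the invariance of the cost under $\Sigma$, the $N$ numbers $\phi(H_1\Sigma^{j+1})-\phi(H_1\Sigma^j)$ are equal. Their sum is zero since $\Sigma^N=I$. This motion has cost zero.

\emph{Step 4: drift.} In both cases we obtain a periodic $w$ with $\mS([0,NT])=\R^N$ and, by \eqref{eq:volume}, $\det\Phi_0\ge1$. Its shifts are independent because the $H_i$ have no common nonzero null vector. There are a nonzero complex-valued linear functional $\psi$ on $\ker H(0)$ and a number $\lambda$ with $|\lambda|\ge1$ such that $\psi\circ\Phi_0=\lambda\psi$. By Proposition~\ref{prop:loop}, some test input supported in $[0,NT]$ produces $d\in\ker H(0)$ with $\psi(d)\ne0$. Repeat it with signs in successive periods, starting from any period. The vectors $x_k:=\alpha(kNT)$ then obey $x_{k+1}=\Phi_0x_k\pm d$, and for suitable signs
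\[
|\psi(x_{k+1})|^2\ge|\psi(x_k)|^2+|\psi(d)|^2 .
\]
Thus $w$ drifts, and Proposition~\ref{prop:drift} completes the proof.
\end{proof}

\subsection{Multisine data}
The errors used so far were designed to expose the drift. We now show that, for multisine experiments, typical errors already prevent uniform convergence.

In this subsection $m=p=1$, $G:=B/A$, $R(H)=H^+$, and $N$ is odd. Let $s_k:=2\pi\ii k/(NT)$ for the $N$ integers $|k|<N/2$, and consider real data
\begin{equation}\label{eq:sine}
u=\sum_kU_ke^{s_kt},\quad y=\sum_kY_ke^{s_kt},\quad\text{all }U_k\ne0 .
\end{equation}
Let $\hat H$ be the matrix with the columns
\[
\col(U_k,\ldots,s_k^LU_k,Y_k,\ldots,s_k^{L-1}Y_k).
\]
For exact data and $N\ge r=2L+1$ it has full row rank. Indeed, a left null vector gives polynomials $q_u,q_y$ of degrees at most $L$ and $L-1$ such that $q_uA+q_yB$ vanishes at all $s_k$. This polynomial is then zero, and $q_u=q_y=0$ by coprimeness.

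Whenever $\hat H$ has full row rank, put $f:=\hat H^+F$. The entries of the real vector $(\hat H\hat H^*)^{-1}F$ are the coefficients of polynomials $P_u,P_y$, of degrees at most $L$ and $L-1$, with
\begin{equation}\label{eq:f}
f_k^*=P_u(s_k)U_k+P_y(s_k)Y_k .
\end{equation}

\begin{proposition}\label{prop:bary}
Let the data \eqref{eq:sine}, exact or not, be such that $\hat H$ has full row rank. Then the map $\bar u\mapsto\bar y$ is time-invariant, with transfer function $\hat G=Q_y/Q_u$, where
\[
Q_u(s):=\sum_k\frac{f_kU_k}{s-s_k},\qquad Q_y(s):=\sum_k\frac{f_kY_k}{s-s_k}.
\]
Moreover, with $\hat\rho_k:=A(s_k)Y_k-B(s_k)U_k$,
\begin{align}
AQ_y-BQ_u&=\sum_k\frac{\hat\rho_kf_k}{s-s_k},\label{eq:id1}\\
P_uQ_u+P_yQ_y&=\sum_k\frac{|f_k|^2}{s-s_k}=:Z(s).\label{eq:id2}
\end{align}
\end{proposition}
\begin{proof}
The matrix $\Psi(t)$ with entries $e^{s_k(t+jT)}$ satisfies $\Psi\Psi^*=NI$ and $H=\hat H\Psi$. Hence $\Psi H^+=\hat H^+$. Let $\Lambda:=\operatorname{diag}(s_k)$ and let $\hat h$ be the row with entries $s_k^{L+1}U_k$. Then $\beta:=\Psi\alpha$ solves
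\[
\dot\beta=\Lambda\beta+f\mu,\qquad\mu=\bar u^{(L+1)}-\hat h\beta .
\]
As in Proposition~\ref{prop:error}, $\bar u=\sum_kU_k\beta_k$ and $\bar y=\sum_kY_k\beta_k$. Taking Laplace transforms gives $\hat G=Q_y/Q_u$.

Since $\hat Hf=F$, the sums $\sum_ks_k^iU_kf_k$ and $\sum_ks_k^iY_kf_k$ vanish for $i<L$. By induction,
\[
s^iQ_u(s)=\sum_k\frac{s_k^iU_kf_k}{s-s_k},\qquad i=0,\ldots,L,
\]
and likewise for $Q_y$. Taking linear combinations and using \eqref{eq:f}, we obtain \eqref{eq:id1} and \eqref{eq:id2}.
\end{proof}

Thus $\hat G$ is a rational interpolant in barycentric form: $\hat G(s_k)=Y_k/U_k$ whenever $f_k\neq0$. Identity \eqref{eq:id2} describes what happens between these points. The function $\omega\mapsto\ii Z(\ii\omega)$ is real and has negative derivative, so it has one zero between any two consecutive poles. At such a zero, either $Q_u$ and $Q_y$ both vanish, or they obey a nontrivial relation $P_uQ_u+P_yQ_y=0$ that is unrelated to the plant equation. Exact data rely on these cancellations, and errors destroy them.

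\begin{theorem}\label{th:sine}
Let \eqref{eq:sine} be exact data and $N>4L+1$. For a real signal $v=\sum_kV_ke^{s_kt}$, let $\hat G_\eps$ be the transfer function obtained from $\col(u,y+\eps v)$. There is a $c>0$, independent of $v$, such that the following hold for almost every $v$.
\begin{enumerate}
\item $\displaystyle\liminf_{\eps\to0,\ \eps\neq0}\ \sup_{\omega\in\R}|\hat G_\eps(\ii\omega)-G(\ii\omega)|\ge c$.
\item For all small $\eps$ of a suitable sign, $\hat G_\eps$ has a pole whose real part is positive and of exact order $|\eps|$.
\end{enumerate}
\end{theorem}
\begin{proof}
A superscript $\eps$ marks quantities formed from the perturbed data. Put $\Lambda_\eps:=\Lambda-f^\eps\hat h$. From \eqref{eq:jet},
\begin{equation}\label{eq:inter}
\hat H^\eps\Lambda_\eps=\mA\hat H^\eps+E\hat\rho^\eps,\qquad\hat\rho^\eps_k=\eps A(s_k)V_k .
\end{equation}
In particular $\Lambda_0$ leaves $\ker\hat H$ invariant and induces $\mA$ on the quotient. Since $f\perp\ker\hat H$, its restriction to $\ker\hat H$ is the compression of $\Lambda$, and is thus skew-Hermitian. A unit eigenvector $x$ of this restriction, with eigenvalue $\xi$, satisfies
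\begin{equation}\label{eq:hidden}
(\Lambda-\xi I)x=gf,\qquad g:=\hat hx .
\end{equation}
Here $g\neq0$. Otherwise $x$ would be a multiple of a coordinate vector, which is impossible as all $U_k\ne0$. Hence the eigenspaces are one-dimensional, and there are $N-r>2L$ distinct imaginary eigenvalues $\xi$. With each of them we associate
\[
\zeta(v):=\sum_kA(s_k)V_kx_k .
\]
The coefficient vectors of real signals span $\mathbb C^N$ over $\mathbb C$, and $A(s_k)\ne0$. So $\zeta(v)\ne0$ for almost every $v$.

We prove 1). The polynomial $D:=P_uA+P_yB$ has degree at most $2L$. By \eqref{eq:f}, $f_k^*=D(s_k)U_k/A(s_k)$, so $D\neq0$. Choose $\xi$ with $D(\xi)\ne0$. Then $\xi$ is not one of the $s_k$, since otherwise \eqref{eq:hidden} would give $f_k=0$. It follows that $(\xi I-\Lambda)^{-1}f=-x/g$ and $Z(\xi)=-f^*x/g=0$. The real function $\ii Z(\ii\omega)$ changes sign at this zero. Hence $Z^\eps$ has an imaginary zero $\xi_\eps\to\xi$. By \eqref{eq:id1},
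\[
\eps^{-1}(AQ_y^\eps-BQ_u^\eps)(\xi_\eps)\to-\zeta(v)/g\ne0 ,
\]
so $Q_u^\eps$ and $Q_y^\eps$ do not both vanish at $\xi_\eps$. If $Q_u^\eps(\xi_\eps)=0$, the supremum in 1) is infinite. Otherwise \eqref{eq:id2} gives $P_u^\eps+P_y^\eps\hat G_\eps=0$ at $\xi_\eps$, and therefore
\[
\big(P_y^\eps(G-\hat G_\eps)\big)(\xi_\eps)=(P_u^\eps+P_y^\eps G)(\xi_\eps)\to\frac{D(\xi)}{A(\xi)}\ne0 .
\]
Since $P_y^\eps(\xi_\eps)\to P_y(\xi)$, this proves 1) with $c$ independent of $v$.

We prove 2). Let $\lambda\ne0$ be any eigenvalue of $\Lambda_\eps$, with unit eigenvector $\tilde x$. By \eqref{eq:inter}, the input part of $\hat H^\eps\tilde x$ is zero and its output part is $\col(\eta,\lambda\eta,\ldots,\lambda^{L-1}\eta)$, where $A(\lambda)\eta=\hat\rho^\eps\tilde x$. Hence $(f^\eps)^*\tilde x=P_y^\eps(\lambda)\eta$, and
\begin{equation}\label{eq:real}
\re\lambda=\re(\tilde x^*\Lambda_\eps\tilde x)=-\re\big[(\hat h\tilde x)^*P_y^\eps(\lambda)\,\eta\big].
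\end{equation}
The roots of $A$ are eigenvalues of $\Lambda_0$ with negative real part, so \eqref{eq:real} shows that $P_y\neq0$. We can thus choose $\xi$ with $\xi P_y(\xi)\neq0$. It is not an eigenvalue of $\mA$, and is therefore a simple eigenvalue of $\Lambda_0$. Its smooth continuation $\lambda_\eps$ satisfies, by \eqref{eq:real},
\[
\re\lambda_\eps=-\eps\re[\vartheta\zeta(v)]+O(\eps^2),\quad\vartheta:=\frac{g^*P_y(\xi)}{A(\xi)}\ne0 .
\]
Since the data are real, the vector $x'$ with entries $x_{-k}^*$ is an eigenvector for $\xi^*\ne\xi$. It is thus independent of $x$. Consequently
\[
2\re[\vartheta\zeta(v)]=\sum_kA(s_k)V_k(\vartheta x_k+\vartheta^*x_k')
\]
is nonzero for almost every $v$. For one sign of $\eps$, $\re\lambda_\eps$ is then positive and of exact order $|\eps|$. The corresponding eigenvector is a nonzero multiple of $(\lambda_\eps I-\Lambda)^{-1}f^\eps$. Its input part gives $Q_u^\eps(\lambda_\eps)=0$. By \eqref{eq:real} we have $\eta\ne0$, that is, $Q_y^\eps(\lambda_\eps)\ne0$. Hence $\lambda_\eps$ is a pole of $\hat G_\eps$.
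\end{proof}

Errors of the form in Theorem~\ref{th:sine} arise when the output is reconstructed by trigonometric interpolation from $N$ noisy samples of one period.

\begin{remark}\rm
As an example, take $G=1/(s+1)$, $N=7$, $T=2\pi/7$, $U_k=1+\ii k$ and $Y_k=1$. Then $f_k=(4-k^2)/84$, $P_u=(s-1)/84$, $P_y=5/84$, and
\[
Q_y=\frac{s^2+3/7}{s(s^2+1)(s^2+9)},\qquad Q_u=(s+1)Q_y .
\]
The proof of 1) applies with $\xi=\ii\sqrt{3/7}$. For almost every $v$ it gives $\hat G_\eps(\xi_\eps)\to(1-\xi)/5=\frac27G(\xi)$. However small the error is, the simulated gain at one frequency in the passband is only about $2/7$ of the true gain.
\end{remark}

\subsection{Relations with earlier results}
Our theorems do not contradict \cite[Proposition 4]{LMR}, which concerns exact data. The last claim of Theorem~\ref{th:pinv} also shows that, with the pseudoinverse, the method remains accurate on horizons much shorter than $1/\|\delta\|$. What fails is uniformity in time, although the plant is stable and $H$ stays well conditioned. In \cite{OSWF}, redundant variables are removed from the Gramian version of the lemma, and the effect of noise is examined numerically. The data matrix used there is constant, and \eqref{eq:expl} is not analyzed.

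The closest precedent for drift comes from robotics. Pseudoinverse control of a redundant manipulator need not return the joints to their initial position after a closed path \cite{KH}. The repeatable inverses are characterized in \cite{SY}, and global obstructions are discussed in \cite{BW}. Here the matrix is instead a prescribed function of time, whose columns are shifts of one solution of \eqref{eq:sys}. Moreover, failure of repeatability would be harmless if the motion on the kernel were contractive. The proof of Theorem~\ref{th:rule} shows that no rule can guarantee such contraction.

The barycentric form of rational interpolants is classical \cite{AA}, and bounds at a fixed frequency for Loewner interpolants of noisy data are given in \cite{DP}. Proposition~\ref{prop:bary} identifies the weights that \eqref{eq:expl} selects. Identity \eqref{eq:id2} is a property of these particular weights.

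\section{Robust data-based simulation}\label{sec:fix}
Theorem~\ref{th:rule} leaves two options. One can add to \eqref{eq:expl} a term in $\ker H$, or let the right inverse depend on more than the current value of $H$. For $\gamma>0$, consider
\begin{align}
\dot\alpha&=H^+F\big(\bar u^{(L+1)}-h\alpha\big)-\gamma\Pi\alpha,\label{eq:leak}\\
\dot\alpha&=\big(H^++\gamma\Pi\dot H^\top\big)F\big(\bar u^{(L+1)}-h\alpha\big),\label{eq:damp}
\end{align}
both with $\alpha(0)=0$. Since $H\Pi=0$, their solutions satisfy \eqref{eq:impl}, so both are exact on exact data. Since $\dot H^\top F=h^\top$, neither needs more data than \eqref{eq:expl}. The additional term in \eqref{eq:leak} is borrowed from null-space control in robotics \cite{Lie} and from leakage in adaptive control \cite{IK}.

\begin{theorem}\label{th:fix}
Let $w$ be uniformly informative and $\gamma>0$.
\begin{enumerate}
\item The simulator \eqref{eq:leak} is robust at $w$.
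\item If $w$ is periodic and $w,\sigma_Tw,\ldots,\sigma_{MT}w$ are linearly independent, then the simulator \eqref{eq:damp} is robust at $w$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:error}, it suffices to establish \eqref{eq:gain} with a constant $\Theta$. For \eqref{eq:leak}, identity \eqref{eq:energy} gives
\[
\tfrac12\der|\kappa|^2\le-\gamma|\kappa|^2+C|\kappa||z| .
\]
Hence $|\kappa|_t\le(C/\gamma)|z|_t$, which proves 1).

For 2), put $S:=H^+F+\gamma\Pi h^\top$ and write \eqref{eq:damp} as
\begin{gather*}
\dot\alpha=\mathcal L_\delta\alpha+H^+(\mA+I)z+S\bar u^{(L+1)},\\
\mathcal L_\delta:=-Sh-H^+(\mA+I)H .
\end{gather*}
We claim that the periodic system $\dot x=\mathcal L_0x$ is exponentially stable. Its solutions satisfy $\der(Hx)=-Hx$. A complex Floquet solution with a multiplier of modulus at least one therefore has $Hx\equiv0$. For this solution $\frac12\der|x|^2=-\gamma|hx|^2$, which forces $hx\equiv0$. Then $x$ is constant and $\mH(w)x\equiv0$, so $x=0$ by independence. This proves the claim.

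Since $\sup_{t\geq0}|\mathcal L_\delta-\mathcal L_0|\le C\|\delta\|$, Gronwall's inequality shows that $\dot x=\mathcal L_\delta x$ is exponentially stable, with uniform constants, for all small $\|\delta\|$. Variation of constants now gives \eqref{eq:gain}.
\end{proof}

\begin{remark}\rm
Statement 2) applies to the trajectories constructed in Theorem~\ref{th:rule}. The assumption made there, that the right inverse is a function of $H$ alone, is therefore essential.
\end{remark}

\section{Conclusions}\label{sec:concl}
We studied the explicit simulation equation of \cite{LMR} under small smooth errors in uniformly informative data from a stable controllable system. With the pseudoinverse, it is robust exactly when the data matrix is square. With redundant columns, every continuous rule for the right inverse is fragile for some periodic experiment. Damping the component of the coefficient vector in the kernel of the data matrix removes the problem and preserves exactness on exact data.

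We have not treated derivative estimates that are inconsistent with the recorded signal, or systems of order less than $pL$, for which the data matrix is rank deficient. Both remain open.

\end{document}
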